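# Splitting a Gaussian Mixture into Classes: Linear Error Bounds and a Sharp Separation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to model classes of arbitrary shape is to approximate the density of the unlabeled data by many Gaussians, and then to divide the Gaussians into groups. Tsedaka proved that if the classes are at distance $d$ and every kernel has total variance at most $\sigma$, then some grouping approximates the classes in squared $L^2$ norm up to an additive term of order $\sqrt\sigma/d$. This term remains however well the data density is approximated.

We remove the additive term for Gaussians with diagonal covariances. In every $L^p$ norm and for any number of classes, the error in the classes is at most a constant times the error in the mixture plus the overlap of the classes. In dimension $n\to\infty$ and for $p>1$, the best constant for non-overlapping classes passes from $\infty$ to $1$ at the sharp threshold $d^2=8(1-1/p)\sigma\log n$. For unrestricted covariances we find the optimal constant for $p=1$, and use a Kakeya construction to show that no constant exists when $p>1$ and $n\ge2$. Finally, we give an algorithm that finds the grouping when the classes are connected.

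# Chapter 1. Introduction

Suppose that a Gaussian mixture describes a data set well. Does it also contain a good description of each class? If so, can that description be found without labels?

The first question is not trivial, because each Gaussian must be handed to a single class as a whole, while its tails reach all the classes. The tails of many Gaussians may also accumulate in one place.

## 1.1 Earlier Work

### 1.1.1 Classes separated in space

Tsedaka [16] considers a density $F=\alpha_1f+\alpha_2g$ on $\mathbb R^n$. The densities $f,g$ are concentrated on two sets at distance at least $d$, up to an error $\epsilon$ in $L^1$ and $L^\infty$. Let $H=\sum_i\beta_ih_i$ satisfy $\|F-H\|_2^2<\delta$, where the covariance of each $h_i$ has trace at most $\sigma$. Theorem 2.8 of [16] splits the sum as $H=H_1+H_2$, with

$$\|\alpha_1f-H_1\|_2^2+\|\alpha_2g-H_2\|_2^2<\delta+2\epsilon+\frac{2\sqrt{2\sigma}}{d}\max\{\|f\|_\infty,\|g\|_\infty\}.\tag{1.1}$$

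The kernels in (1.1) are arbitrary, and the accompanying algorithm uses Gaussians with diagonal covariances. The last term does not tend to zero with $\delta$ and $\epsilon$. The constructive part of [16] also does not guarantee the right number of groups.

Other methods for combining Gaussians into classes appear in Baudry et al. [6] and Hennig [11]. Auray, Klutchnikoff and Rouvière [5] cluster the observations first and then estimate a density in each cluster, which avoids the need to split a given mixture.

### 1.1.2 Classes separated in parameter space

The closest later work is by Aragam, Dan, Xing and Ravikumar [2]. They call a model *regular* if the components of its best overfitted approximations can be grouped so as to converge to the classes. Under regularity and a Hellinger separation condition, they show that single linkage finds such a grouping.

Aragam and Yang [4] prove uniform consistency when the classes are Gaussian convolutions of measures whose supports are farther apart than their diameters. For convolutions of measures on disjoint intervals, Aragam and Tai [3] show that the error in the classes is not bounded by any power of the error in the mixture. A linear bound is therefore impossible in that model. We show that one holds under the spatial separation of [16], and determine where it breaks down.

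## 1.2 Our Approach

The proof of (1.1) bounds the tail of each kernel by an absolute quantity. We instead compare the tails with the size of $H$ in the gap between the classes, which is small whenever $H$ is close to $F$. In $L^1$ the comparison can be made one kernel at a time. For $p>1$ it must account for overlaps among arbitrarily many kernels of different shapes.

Chapter 2 proves three results.

1. **A linear bound** (Theorem 2.5, our main result). For diagonal Gaussians, one partition satisfies a linear error bound in all $L^p$ norms simultaneously. Under the hypotheses of (1.1), its right-hand side can be replaced by
$$\big((1+2C)\sqrt\delta+2(1+C)\epsilon\big)^2 .$$
The constant $C$ depends only on $n$ and $d^2/\sigma$, and decays exponentially in $d^2/\sigma$. For bounded classes, a linear bound holds with no restriction on the variances.
2. **A sharp threshold** (Corollary 2.8). For $p>1$ and non-overlapping classes, splitting is asymptotically free above $d^2=8(1-1/p)\sigma\log n$. Below this value it can amplify the error without bound.
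3. **Unrestricted covariances** (Theorems 2.9 and 2.10). In dimension $n\ge2$, a linear bound holds if and only if $p=1$, and we find the best constant in that case.

Chapter 3 shows how to find the partition.

# Chapter 2. Theoretical Analysis

Let $F=\sum_{k=1}^KF_k$ be a probability density on $\mathbb R^n$, where $F_k=\alpha_kf_k$ is the weighted density of class $k$. Let $H=\sum_{i=1}^M\beta_ih_i$ be a convex combination of densities $h_i$ with means $\mu_i$. The *total variance* of a kernel is the trace of its covariance matrix.

We write $H(W)=\int_WH$ and use $|W|$ for volume. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_s$ is the density of $N(0,s^2)$. Throughout, $1\le p\le\infty$ and
$$\gamma=1-1/p .$$

We first reduce the problem to bounding the part of $H$ that lies in the wrong class. We then dominate this part by averages of translates of $H$. The averaging operators are the same for all kernels, so the estimate survives summation over the kernels. The lower bounds and the case of unrestricted covariances follow.

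**Definition 2.1.** Fix nonempty Borel sets $A_1,\dots,A_K$ at pairwise distance at least $d>0$. The *gap* is $D=\mathbb R^n\setminus\bigcup_kA_k$, and the *leak* is $\ell=\sum_kF_k1_{A_k^c}$. Put
$$\delta_p=\|F-H\|_p,\qquad \epsilon_p=\|\ell\|_p .$$

The $(\epsilon,d)$ separation of [16] gives $\epsilon_1,\epsilon_\infty\le\epsilon$, and hence $\epsilon_p\le\epsilon$ for all $p$.

**Definition 2.2.** For a partition $I=(I_1,\dots,I_K)$ of $\{1,\dots,M\}$, with empty parts allowed, let $H_k=\sum_{i\in I_k}\beta_ih_i$. Its *error* and its *stray density* are
$$E_p(I)=\Big\|\sum_k|F_k-H_k|\Big\|_p,\qquad S=\sum_k(H-H_k)1_{A_k}.$$
For $0<\rho\le d/2$, the partition has *margin* $\rho$ if $\operatorname{dist}(\mu_i,A_k)\ge\rho$ whenever $i\notin I_k$.

Assigning each kernel to a set nearest to its mean gives margin $d/2$. Also, $\sum_k\|F_k-H_k\|_2^2\le E_2(I)^2$, so $E_2$ controls the left-hand side of (1.1).

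**Lemma 2.3.** *Pointwise,*
$$\sum_k|F_k-H_k|\le|F-H|+2\ell+2S.$$
*Consequently, if $\|S\|_p\le C\|H1_D\|_p$, then*
$$E_p(I)\le(1+2C)\,\delta_p+2(1+C)\,\epsilon_p.\tag{2.1}$$

*Proof.* On $A_k$ we have $\sum_{j\ne k}|F_j-H_j|\le\ell+S$, and therefore $|F_k-H_k|\le|F-H|+\ell+S$. On $D$ we have $F=\ell$, so the left-hand side is at most $F+H\le|F-H|+2\ell$. Finally, $H1_D\le|F-H|+\ell$, which gives (2.1). □

The next lemma is the main estimate. It says that, away from its mean, a diagonal Gaussian is much smaller than a combination of its averages along the coordinate axes.

**Lemma 2.4.** *Let $h$ be Gaussian with mean $\mu$ and covariance $\operatorname{diag}(s_1^2,\dots,s_n^2)$, where $\sum_js_j^2\le\sigma$. Suppose that $U=\rho^2/\sigma\ge3$. Put*
$$a=\sqrt{\sigma/n},\qquad\theta_j=\frac{s_j^2+a^2}{2\sigma},\qquad T_jg(x)=\int_{-2\rho}^{2\rho}\frac{g(x+te_j)}{|t|+a}\,dt,\qquad\psi(u)=\frac{e^{u/2}}{\sqrt{1+u}}.$$
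*Then $\sum_j\theta_j\le1$, and whenever $\|x-\mu\|\ge\rho$,*
$$h(x)\le\frac{3\sqrt2}{\psi(U)}\sum_{j=1}^n\theta_jT_jh(x).$$

*Proof.* The first claim is immediate. Set
$$w=\mu-x,\qquad v_j=\min(|w_j|,\rho),\qquad u_j=v_j^2/s_j^2,\qquad\lambda_j=s_j^2/\sigma .$$
Then $\Lambda:=\sum_j\lambda_j\le1$ and $\sum_j\lambda_ju_j=\sum_jv_j^2/\sigma\ge U$.

Restrict the integral defining $T_j$ to those $t$ with the sign of $w_j$ (positive if $w_j=0$) and with $v_j\le|t|\le v_j+s_j$. This is allowed because $s_j<\rho$. For such $t$,
$$\frac{h(x+te_j)}{h(x)}=\exp\frac{2|w_j||t|-t^2}{2s_j^2}\ge\exp\frac{v_j^2-(|t|-v_j)^2}{2s_j^2}.$$
Since $\int_0^1e^{-y^2/2}dy\ge5/6$, we get
$$\frac{T_jh(x)}{h(x)}\ge\frac56\cdot\frac{s_j\,e^{u_j/2}}{v_j+s_j+a}.$$

The inequality $(s_j-2a)^2+a^2\ge0$ says that $s_j^2+a^2\ge\frac45s_j(s_j+a)$. It follows that
$$(s_j^2+a^2)(v_j+s_j)\ge\tfrac45s_j^2(v_j+s_j+a).$$
Hence
$$\theta_j\frac{T_jh(x)}{h(x)}\ge\frac{\lambda_j}{3}\cdot\frac{e^{u_j/2}}{1+\sqrt{u_j}}\ge\frac{\lambda_j\psi(u_j)}{3\sqrt2}.$$

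The function $\psi$ is log-convex, hence convex. Its tangent at $U$ gives $\psi(u)\ge\psi(U)(1+b(u-U))$, where $b=U/(2+2U)$. As $U\ge3$, we have $bU\ge1$. Therefore
$$\sum_j\lambda_j\psi(u_j)\ge\psi(U)\big(\Lambda+bU(1-\Lambda)\big)\ge\psi(U).\qquad□$$

We can now prove the main result.

**Theorem 2.5.** *Let the kernels be Gaussians with diagonal covariances and total variances at most $\sigma$. Let $I$ be any partition with margin $\rho$, and put $U=\rho^2/\sigma$. Then for every $p\in[1,\infty]$,*
$$E_p(I)\le(1+2C)\,\delta_p+2(1+C)\,\epsilon_p,$$
*where $C$ may be chosen in any of the following ways.*

*(a) In all cases, $C=\big(1+\sqrt{2\pi n/U}\big)^n$.*

*(b) If every $A_k$ has diameter at most $R$, then $C=\big(1+2\sqrt n\,(1+R/\rho)\big)^n$, whatever the value of $\sigma$.*

*(c) If $U\ge3$ and*
$$\kappa:=9\sqrt{1+U}\,\log\big(1+2\sqrt{nU}\big)\;n^{\gamma}e^{-U/2}<1,$$
*then $C=\kappa/(1-\kappa)$.*

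*(d) If all kernels are spherical and $U>1$, then $C=8/\big(n(\sqrt U-1)^3\big)$.*

None of these constants depends on the number of classes, the number of kernels, the weights, or the sup norms of the class densities. No lower bound on the variances is needed.

*Proof.* By Lemma 2.3, it suffices to show that $\|S\|_p\le C\|H1_D\|_p$. Note that $\|S\|_p\le\|H\|_p<\infty$.

**(a) and (b).** Let $x\in A_k$ and $i\notin I_k$. The segment from $x$ to $\mu_i$ contains a point $y$ with $\operatorname{dist}(y,A_k)=\rho$. Round each coordinate of $y-x$ toward zero to obtain a point $z$ of the lattice $\mathcal L=(\rho/\sqrt n)\mathbb Z^n$. Then $\|x+z-y\|<\rho$, so $0<\operatorname{dist}(x+z,A_k)<d$. Thus $x+z\in D$.

Each $z_j$ lies between $0$ and $w_j=(\mu_i-x)_j$. Writing $s_j^2$ for the variances of $h_i$, we get
$$\frac{h_i(x+z)}{h_i(x)}=\exp\sum_j\frac{z_j(2w_j-z_j)}{2s_j^2}\ge e^{\|z\|^2/2\sigma}.$$
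Summing over the kernels gives
$$S(x)\le\sum_{z\in\mathcal L}e^{-\|z\|^2/2\sigma}(H1_D)(x+z).$$
Comparison with a Gaussian integral in each coordinate shows that the coefficients sum to at most $(1+\sqrt{2\pi n/U})^n$. Minkowski's inequality proves (a).

In case (b), only lattice points with $\|z\|\le\|y-x\|\le R+\rho$ are used. Bound each of their coefficients by $1$ and count them.

**(c).** Let $\theta_{ij}$ be the weights of Lemma 2.4 for $h_i$. Define
$$G_j=\sum_{i\notin I_k}\beta_i\theta_{ij}h_i\ \text{ on }A_k,\qquad G_j=\sum_{i}\beta_i\theta_{ij}h_i\ \text{ on }D.$$
Then $G_j\ge0$ and $\sum_jG_j\le S+H1_D$.

If $x\in A_k$ and $|t|<2\rho$, then $x+te_j\in A_k\cup D$. Applying Lemma 2.4 to each $i\notin I_k$ therefore gives
$$S\le\frac{3\sqrt2}{\psi(U)}\sum_jT_jG_j .$$
By Minkowski's inequality, $T_j$ has norm at most $2\log(1+2\sqrt{nU})$ on $L^p$. By Hölder's inequality and the nonnegativity of the $G_j$,
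$$\sum_j\|G_j\|_p\le n^\gamma\Big(\sum_j\|G_j\|_p^p\Big)^{1/p}\le n^\gamma\Big\|\sum_jG_j\Big\|_p,$$
with the usual reading for $p=\infty$. Since $6\sqrt2<9$, we obtain $\|S\|_p\le\kappa(\|S\|_p+\|H1_D\|_p)$. This proves (c).

**(d).** We use a subsolution argument in the spirit of Agmon's decay estimates [1]. Put $r=(\rho-\sqrt\sigma)/2$. Let $x\in A_k$ and $i\notin I_k$, and let $h_i$ have variance $s^2\le\sigma/n$ in each coordinate. For $y\in B(x,r)$,
$$\|y-\mu_i\|^2\ge\sigma(\sqrt U+1)^2/4\ge\sigma\sqrt U .$$
Hence
$$\frac{\Delta h_i(y)}{h_i(y)}=\frac{\|y-\mu_i\|^2-ns^2}{s^4}\ge\lambda:=\frac{n^2(\sqrt U-1)}{\sigma}.$$

Let $m(t)$ be the mean of $h_i$ on the sphere of radius $t\le r$ about $x$. By the divergence theorem, $m'(t)$ equals $t/n$ times the mean of $\Delta h_i$ on $B(x,t)$. As $h_i$ is subharmonic there, $m'(t)\ge\lambda th_i(x)/n$. Thus
$$m(r)\ge\Big(1+\frac{\lambda r^2}{2n}\Big)h_i(x)=(1+1/C)\,h_i(x).$$
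The sphere of radius $r$ lies in $A_k\cup D$. So $(1+1/C)S(x)$ is at most the mean of $S+H1_D$ on that sphere. Taking norms gives $(1+1/C)\|S\|_p\le\|S\|_p+\|H1_D\|_p$, as required. □

By (d), spherical kernels need only $d>2\sqrt\sigma$ for a dimension-free bound. Part (c) asks for an extra logarithm of the dimension. To show that this is necessary, we use a converse to Lemma 2.3.

**Lemma 2.6.** *Let $p>1$ and $K=2$. Suppose that the points at distance at least $d$ from $A_2$ form a set of infinite volume. Suppose also that, for some $\Gamma>0$, every partition of $H$ has $\|S\|_p>\Gamma\|H1_D\|_p$. Then there are two classes at distance at least $d$, with no leak, for which every partition has $E_p(I)>\Gamma\delta_p$.*

*Proof.* Choose a set $W$ of finite positive volume at distance at least $d$ from $A_2$. Put
$$F_1=H1_{A_1}+H(D)\frac{1_W}{|W|},\qquad F_2=H1_{A_2}.$$
Then $F$ is a probability density with no leak from $A_1\cup W$ and $A_2$. Since $F_1=0$ on $A_2$ and $F_2=0$ on $A_1$, we have $E_p(I)\ge\|S\|_p$. Also $\delta_p\le\|H1_D\|_p+|W|^{-\gamma}$. There are finitely many partitions, so it suffices to take $|W|$ large. □

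Let $\Gamma_p(n,U)$ be the least constant such that
$$\min_IE_p(I)\le\Gamma_p(n,U)\,\delta_p$$
for all models in $\mathbb R^n$ with no leak and with diagonal Gaussian kernels of total variance at most $\sigma=d^2/(4U)$. It is at least $1$ because $E_p\ge\delta_p$, and it is finite by Theorem 2.5.

**Theorem 2.7.** *For $p>1$, $n\ge2$ and $U>0$,*
$$\Gamma_p(n,U)\ge\frac{n^\gamma e^{-U/2}}{9(1+\sqrt U)}.$$

*Proof.* We place the classes near the even and odd vertices of a cube, and place thin kernels along its edges.

Rescale so that $\sigma=1$ and $\rho=d/2=\sqrt U$. Put $b=1/(2+2\rho)$ and $J=\{t:\rho\le|t|\le\rho+b\}$, so that $|J|\le1$. Let $A_1$ and $A_2$ be the parts of $J^n$ on which $\prod_jx_j$ is positive and negative, respectively. They are at distance $d$.

Fix $\zeta>0$ and a continuous density $u$ that vanishes outside $J$ and satisfies $u\le(1+\zeta)/|J|$. Define
$$H^0(x)=\frac1n\sum_{j=1}^n\varphi(x_j)\prod_{\nu\ne j}u(x_\nu).$$
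On $D$, the $j$-th term is nonzero only when $x_j$ is the unique coordinate outside $J$. The terms therefore have disjoint supports there. Using $\|\varphi\|_p\le1$ and $\|u\|_p\le\|u\|_\infty^\gamma$, we get
$$\|H^01_D\|_p\le n^{-\gamma}\Big(\frac{1+\zeta}{|J|}\Big)^{(n-1)\gamma}.\tag{2.2}$$

Riemann sums for $u*\varphi_\eta$ give finite mixtures $u_\eta$ of Gaussians of variance $\eta^2$ that converge to $u$ in $L^1$ and $L^\infty$ as $\eta\to0$. In $H^0$, replace $u$ by $u_\eta$, and replace $\varphi$ by $\varphi_s$ with $s^2=1-(n-1)\eta^2$. Expanding the products gives a finite mixture $H^\eta$ of diagonal Gaussians of total variance $1$. It converges to $H^0$ in $L^1$ and $L^\infty$.

Each kernel of $H^\eta$ is invariant under a reflection $x_j\mapsto-x_j$, which exchanges $A_1$ and $A_2$. So it has equal mass on the two sets. For every partition, therefore,
$$\int S=\tfrac12H^\eta(J^n)\ \longrightarrow\ \int_\rho^{\rho+b}\varphi\ \ge\ b\,e^{-1/2}\varphi(\rho),$$
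where we used $\rho b+b^2/2\le1/2$. Hölder's inequality gives $\|S\|_p\ge|J|^{-n\gamma}\int S$. Together with (2.2) and $|J|\le1$, this yields
$$\liminf_{\eta\to0}\ \min_I\frac{\|S\|_p}{\|H^\eta1_D\|_p}\ge\frac{n^\gamma e^{-U/2}}{2\sqrt{2\pi e}\,(1+\sqrt U)(1+\zeta)^{n-1}}.$$
Since $2\sqrt{2\pi e}<9$, we may take $\zeta$ and then $\eta$ small and apply Lemma 2.6. □

**Corollary 2.8.** *Fix $p\in(1,\infty]$ and $c>0$, and let $d^2=c\,\sigma\log n$. As $n\to\infty$,*
$$\Gamma_p\Big(n,\frac{d^2}{4\sigma}\Big)\longrightarrow\begin{cases}1&\text{if }c>8(1-1/p),\\ \infty&\text{if }c<8(1-1/p).\end{cases}$$
*In particular, the threshold in $L^2$ is $d^2=4\sigma\log n$.*

*Proof.* Here $n^\gamma e^{-U/2}=n^{\gamma-c/8}$. The other factors in Theorem 2.5(c), with $\rho=d/2$, and in Theorem 2.7 are at most powers of $\log n$. □

We now allow arbitrary covariances. Thin Gaussians in many directions can be nearly disjoint in the gap and yet overlap heavily in both classes. The lines below are a two-sided variant of the digit constructions of Kakeya sets due to Sawyer [14] and Keich [12]. The use of such sets to disprove an $L^p$ bound goes back to Fefferman [10].

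**Theorem 2.9.** *Let $n\ge2$, $p>1$ and $d,\sigma,\Gamma>0$. There are two classes at distance at least $d$, with no leak, and a finite mixture of Gaussians of total variance at most $\sigma$, such that every partition has $E_p(I)>\Gamma\delta_p$.*

*Proof.* Rescale so that $d=2$. First let $n=2$, with coordinates $(t,y)$, and put $A_1=\{t\ge1\}$ and $A_2=\{t\le-1\}$. For a large even integer $m$, define
$$\tau_j=6-j/m,\qquad\tau_{m+j}=-3+j/m\qquad(1\le j\le m).$$
Put $\eta=4^{-m}$ and $s^2=\sigma/4$. For $\omega\in\{0,1\}^{2m}$, let
$$L_\omega(t)=\sum_{j=1}^{2m}\omega_j2^{-j}(t-\tau_j),\qquad h_\omega(t,y)=\varphi_s(t)\,\varphi_\eta(y-L_\omega(t)).$$
Each $L_\omega$ is affine with slope in $[0,1]$. So $h_\omega$ is a Gaussian of total variance at most $2s^2+\eta^2$, which is at most $3\sigma/4$ for large $m$. Let $H=\eta\sum_\omega h_\omega$.

*The gap.* For $|t|\le1$, the numbers $|t-\tau_j|$ are nonincreasing in $j$ and at least $1$. If $\omega$ and $\omega'$ first differ at position $j$, then
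$$|L_\omega(t)-L_{\omega'}(t)|\ge|t-\tau_j|\Big(2^{-j}-\sum_{\nu=j+1}^{2m}2^{-\nu}\Big)\ge\eta .$$
Hence on $D$ we have $H\le2\varphi_s(0)\sum_{\nu\ge0}\varphi(\nu)\le2\varphi_s(0)$. It follows that $\|H1_D\|_p\le(2\varphi_s(0))^\gamma$ for all $m$.

*The classes.* Let $J_1=[5.5,6]$ and $J_2=[-3,-2.5]$, and put
$$W=\{(t,y):t\in J_1\cup J_2,\ |y-L_\omega(t)|\le\eta\text{ for some }\omega\}.$$
For $t\in J_1$, choose $j\le m/2$ with $|t-\tau_j|\le1/m$. Then
$$\sum_{\nu>j}2^{-\nu}|t-\tau_\nu|\le\sum_{\nu=j+1}^{m}2^{-\nu}\frac{\nu-j+1}{m}+9\cdot2^{-m}\le\frac{3\cdot2^{-j}}m+9\cdot2^{-m}.$$
There are $2^j$ choices of the first $j$ digits of $\omega$. So the section of $W$ at $t$ has length at most $6/m+20\cdot2^{-m/2}$.

For $t\in J_2$, choose $j$ with $m<j\le3m/2$ and $|t-\tau_j|\le1/m$. The same tail sum is now at most $3\cdot2^{-j}/m$, and the section has length at most $6/m+2\cdot2^{-m/2}$. Thus $|W|\to0$ as $m\to\infty$.

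Every kernel has mass at least $c_0=\frac12\min_k\int_{J_k}\varphi_s>0$ on each of $W\cap A_1$ and $W\cap A_2$. Every partition therefore has $\int_WS\ge c_0$, and so $\|S\|_p\ge c_0|W|^{-\gamma}\to\infty$. Lemma 2.6 completes the case $n=2$.

For $n>2$, multiply every kernel by one fixed Gaussian of total variance $\sigma/4$ in the remaining coordinates. This multiplies $\|S\|_p$ and $\|H1_D\|_p$ by the same factor. □

The case $p=1$ is different. We use two classical facts.

- The Gaussian isoperimetric inequality [7, 15]: if a Borel set has standard Gaussian measure $\Phi(z)$, then its open $t$-neighborhood has measure at least $\Phi(z+t)$.
- The normal hazard rate $\chi=\varphi/(1-\Phi)$ is convex on $\mathbb R$ [13].

**Theorem 2.10.** *Let the kernels be Gaussians whose covariance matrices have all eigenvalues at most $s^2$, and put $q=\Phi(-d/2s)$. Assign each $h_i$ to a class that maximizes $h_i(A_k)$. Then, for all $n$ and $K$,*
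$$\|S\|_1\le\frac{q}{1-2q}H(D),\qquad E_1(I)\le\frac{1-q}{1-2q}\,(\delta_1+2\epsilon_1).$$
*In every dimension there is a two-class model in which every partition attains equality in both bounds.*

*Proof.* Fix a kernel $h$, and number the classes so that $a_k=h(A_k)$ is nonincreasing. Put $t=d/2s$ and $g(m)=\Phi(\Phi^{-1}(m)-t)$. This is an increasing bijection of $[0,1]$. It is convex because $g'(\Phi(z))=e^{tz-t^2/2}$.

An affine map that standardizes $h$ sends the $A_k$ to sets at pairwise distance at least $2t$. Their open $t$-neighborhoods are disjoint. By isoperimetry, the numbers $m_k=g^{-1}(a_k)$ lie in the polytope
$$m_1\ge\dots\ge m_K\ge0,\qquad\sum_km_k\le1.$$
We claim that on this polytope
$$q\,g(m_1)+(1-q)\sum_{k\ge2}g(m_k)\le q.\tag{2.3}$$

By convexity it suffices to check the vertices. These are $0$ and the points $(1/r,\dots,1/r,0,\dots,0)$ with $r$ nonzero entries. The origin and the case $r=1$ are immediate.

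For $r\ge2$, let $L=\log(\Phi/(1-\Phi))$. The derivative $L'(z)=\chi(z)+\chi(-z)$ is even and convex, so it is nonincreasing on $(-\infty,0]$. With $z=\Phi^{-1}(1/r)\le0$, this gives $L(z)-L(z-t)\ge L(0)-L(-t)$. Equivalently,
$$\frac{g(1/r)}{1-g(1/r)}\le\frac{q}{(r-1)(1-q)}.$$
This rearranges to $(q+(r-1)(1-q))\,g(1/r)\le q$, and (2.3) follows.

Substituting $a_1=1-h(D)-\sum_{k\ge2}a_k$ into (2.3) gives $(1-2q)\sum_{k\ge2}a_k\le q\,h(D)$. Summing over the kernels proves the first bound.

Since $F$ and $H$ are probability densities, $H(D)\le F(D)+\delta_1/2\le\epsilon_1+\delta_1/2$. The pointwise inequality of Lemma 2.3 now gives the second bound.

For equality, let $H$ be a single centered spherical Gaussian with variance $s^2$ in each coordinate. Take $A_1=\{x_1\ge d/2\}$, $A_2=-A_1$ and $F_k=H1_{A_k}/(2q)$. Then $H(D)=1-2q$ and $\delta_1=2(1-2q)$. Both partitions have $\|S\|_1=q$ and $E_1=2(1-q)$. □

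The notion of approximation in [16, Definition 2.3] asks that both $\delta_1$ and $\delta_2$ be small. Under that hypothesis, the additive term of (1.1) can be removed for all Gaussians.

**Corollary 2.11.** *Let $B=\max_k\|F_k\|_\infty<\infty$. The partition of Theorem 2.10 satisfies*
$$\sum_k\|F_k-H_k\|_2^2\le\delta_2^2+2\epsilon_\infty+\frac{Bq}{1-2q}(\delta_1+2\epsilon_1).$$
*For arbitrary square-integrable kernels of total variance at most $\sigma$, any partition with margin $d/2$ satisfies*
$$\sum_k\|F_k-H_k\|_2^2\le\delta_2^2+2\epsilon_\infty+8B\sigma/d^2.$$

*Proof.* As in [16], expand $\|F-H\|_2^2$ and discard the nonnegative terms $\langle F_j,F_k\rangle$ and $\langle H_j,H_k\rangle$ with $j\ne k$. This gives
$$\sum_k\|F_k-H_k\|_2^2\le\delta_2^2+2\sum_k\langle F_k,H-H_k\rangle\le\delta_2^2+2\epsilon_\infty+2B\|S\|_1.$$
For Gaussians, apply Theorem 2.10 and $H(D)\le\epsilon_1+\delta_1/2$. For arbitrary kernels, Chebyshev's inequality gives $\|S\|_1\le4\sigma/d^2$. □

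# Chapter 3. The Grouping Algorithm

## 3.1 The Algorithmic Scheme

Theorem 2.5 applies to every partition with a margin, so it is enough to locate the sets $A_k$ roughly. Linking the means directly is unsafe, since a chain of kernels of negligible weight can join two classes. We therefore discard regions of small mass first. This device is taken from DBSCAN [9] and robust single linkage [8]. All balls below are closed.

**Algorithm 1.** The input is the mixture $H$, a finite set of landmarks $Z\subset\mathbb R^n$ (for example, the data points), and numbers $r,\tau>0$.

1. Keep the landmarks $z$ with $H(B(z,2r))\ge\tau/2$.
2. Join kept landmarks at distance at most $3r$, and find the connected components.
3. Assign each kernel to the component containing a kept landmark nearest to its mean.

**Theorem 3.1.** *Suppose that every $A_k$ is connected and that $7r<d$. Suppose that every $x\in\bigcup_kA_k$ lies within $r$ of $Z$ and satisfies $F(B(x,r))\ge\tau$. If*
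$$|B(0,2r)|^\gamma(\delta_p+\epsilon_p)<\tau/2,$$
*then Algorithm 1 finds exactly $K$ components. After relabeling, its partition has margin $\rho=(d-3r)/2$. For diagonal Gaussian kernels, it therefore satisfies the bounds of Theorem 2.5.*

*Proof.* Call a landmark *near* $A_k$ if it is within $r$ of a point of $A_k$. For such a landmark, $F(B(z,2r))\ge\tau$. Hölder's inequality then gives $H(B(z,2r))>\tau/2$, so the landmark is kept.

If $B(z,2r)\subset D$, then $H(B(z,2r))\le|B(0,2r)|^\gamma(\delta_p+\epsilon_p)<\tau/2$, so $z$ is discarded. Thus every kept landmark is within $2r$ of a point of exactly one $A_k$. Let $Z_k$ be the set of kept landmarks belonging to $A_k$ in this sense.

Distinct sets $Z_k$ are at distance at least $d-4r>3r$, so they are not joined. The balls of radius $r$ about the landmarks near $A_k$ form a finite closed cover of the connected set $A_k$, and each of them meets $A_k$. Their intersection graph is therefore connected, so these landmarks lie in one component. Every other point of $Z_k$ is within $3r$ of one of them. Hence the components are exactly $Z_1,\dots,Z_K$.

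If kernel $i$ is assigned to $Z_j$ and $k\ne j$, then
$$\operatorname{dist}(\mu_i,A_j)\le\operatorname{dist}(\mu_i,Z_j)+2r\le\operatorname{dist}(\mu_i,Z_k)+2r\le\operatorname{dist}(\mu_i,A_k)+3r.$$
The distances from $\mu_i$ to $A_j$ and to $A_k$ sum to at least $d$. So $\operatorname{dist}(\mu_i,A_k)\ge(d-3r)/2$. □

**Corollary 3.2.** *Let the classes have compact connected supports at pairwise distance at least $d$. Fix $r<d/7$, a finite set $Z$ such that every point of the supports is within $r$ of $Z$, and a sufficiently small $\tau>0$. Let $H^{(N)}$ be any sequence of finite diagonal Gaussian mixtures with $\|H^{(N)}-F\|_p\to0$. For all large $N$, Algorithm 1 finds $K$ groups, and*
$$E_p=O\big(\|H^{(N)}-F\|_p\big).$$
*If the largest total variance of the kernels also tends to zero, then $E_p=(1+o(1))\|H^{(N)}-F\|_p$.*

*Proof.* Take $A_k$ to be the support of $f_k$, so that $\epsilon_p=0$. Cover the supports by finitely many balls of radius $r/2$ centered in them. Each has positive mass, and every $B(x,r)$ with $x\in\bigcup_kA_k$ contains one of them. So Theorem 3.1 applies for small $\tau$ and large $N$. The two claims follow from parts (b) and (c) of Theorem 2.5, together with $E_p\ge\delta_p$. □

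## 3.2 Discussion

Corollary 3.2 transfers any convergence rate of a diagonal Gaussian mixture estimator from the unlabeled density to the individual classes. The classes may be nested or interlocking, and their diameters may be much larger than the distance between them. Small variances improve the constant but are not needed for the rate.

The form of the covariance matrices, often chosen for computational reasons, determines how stable the splitting is. For $p>1$ and $n\ge2$:

| Kernels | Separation for a dimension-free linear bound |
|---|---|
| Spherical | Any fixed ratio $d^2/\sigma>4$ suffices |
| Diagonal | Sharp threshold at $d^2/\sigma=8(1-1/p)\log n$ |
| Unrestricted | No separation suffices, even for $n=2$ |

The results have some limits. The constants in Theorem 2.5(a) and (b) grow rapidly with $n$, and we do not claim that they, or the spherical ratio $4$, are optimal. The algorithm needs suitable values of $r$ and $\tau$. We take the fitted mixture as given, and make no claim that EM finds a good fit.

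# Chapter 4. Summary

A diagonal Gaussian mixture that approximates a mixture of spatially separated classes can be split into approximations of the classes, with an error that is linear in the fitting error and the leak. This removes the additive term of [16] for the kernels used there, and extends the conclusion to all $L^p$ norms, with constants independent of the number of classes.

We located the exact threshold, to first order, at which splitting becomes free in high dimension. For unrestricted covariances in dimension at least two, we showed that a linear bound holds only in $L^1$ and found its optimal constant. When the classes are connected, a simple algorithm finds a suitable partition without labels.
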